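# Sketching Flow-Size Distributions without Hashing: Lower Bounds for Comparison-Based Flow Caches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A router that caches only $k$ flows sees a suffix of each flow that it samples. Cohen, Duffield, Kaplan, Lund, and Thorup showed that adaptive sample-and-hold (ASH) nevertheless yields unbiased estimates of the flow size distribution (FSD) of any subpopulation. We bound how much these estimates can be improved by one-pass algorithms that store $k$ keys, access keys only through comparisons, and have unlimited side memory.

Fix any finitely supported size distribution, with mean $\bar w$, and a subpopulation holding a share $\varphi$ of the flows of each size. We consider worst-case inputs with many flows whose distribution is arbitrarily close to this one. For large $k$, every such algorithm has total squared error at least $0.97(1-\varphi)$ times that of ASH. For every $\varphi$, including the whole population, the error is also at least $1-O(\bar w^{-1/2})$ times that of ASH. For counting the flows above a size threshold in a subpopulation with $\varphi\le 1/2$, we determine the optimal error up to a constant factor.

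Finally, estimating the FSD of at most $n$ flows of size at most $L$ to $\ell_1$ error $\varepsilon n$, for every $n$, takes $\Theta(L^3/\varepsilon^2)$ stored keys. With hashing, $O(L/\varepsilon^2)$ suffice.

**Keywords:** data streams, sample-and-hold, flow size distribution, lower bounds.

## 1. INTRODUCTION

Network operators often need the number of flows of each size among the flows of some application or source. The query may be chosen long after the traffic has passed, so it must be answered from a sketch. Packets of different flows are interleaved, and fast memory holds only a few flow keys. By the time a flow enters the cache, an unknown number of its packets have gone by.

Sample-and-hold [9, 8] admits a flow when one of its packets is sampled, and counts its later packets. Cohen et al. [4] derived unbiased FSD estimators for the version with a fixed cache size, ASH. They also introduced step sample-and-hold (SSH), which keeps a history of counts in secondary memory and whose variance is never larger. This raises the question of how much more can be gained. An algorithm could keep longer histories, record arrival times, or adapt its admissions and evictions to everything it has seen.

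Another approach is to select flows by a random hash of the key, so that selected flows are counted from their first packet [6, 11]. The algorithms of [4] make no such use of keys. They only test whether an arriving key is cached. Hashing is not needed for estimating the *number* of flows [2], and one might hope that the same is true for their sizes. We show that it is not, and that without hashing the ASH estimator leaves little room for improvement.

### Overview

We consider *$k$-caches*: randomized one-pass algorithms that store at most $k$ keys, compare them with arriving keys, and have unlimited memory for everything else. The class contains the adaptive algorithms of [4], Unbiased Space Saving [14], and the algorithm of [2].

Suppose there are $n$ flows of mean size $\bar w$, and the subpopulation holds a share $\varphi$ of the flows of each size. The variances of the ASH estimates, summed over all sizes, total at most
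$$\varphi\,\bar w(2\bar w-1)\,\frac{n^2}{k-1}.$$
For every finitely supported size distribution we prove the two lower bounds
$$0.97(1-\varphi)\cdot\varphi\,\bar w(2\bar w-1)\,\frac{n^2}{k}
\qquad\text{and}\qquad
2\varphi\,\bigl(\bar w-\sqrt{2\bar w}-1\bigr)_+^2\,\frac{n^2}{k}$$
(Theorem 6.2). Hash-based flow sampling has error about $\varphi n^2/k$. For small $\varphi$ or large $\bar w$, the price of not hashing is therefore close to $\bar w(2\bar w-1)$.

These bounds hold, up to a factor arbitrarily close to one, on some input whose distribution is arbitrarily close to the given one. The algorithm may be designed for the given distribution. The bounds apply to unbiased algorithms for every $k$, and to all algorithms for large $k$. The packet order is adversarial, and $n$ is very large compared with $k$.

When a single size threshold is of interest, a cache can release flows that have grown past it. We show that this is optimal up to a constant factor, for every such distribution and $\varphi\le1/2$ (Theorem 6.3).

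We also determine the number of keys needed for additive error $\varepsilon n$ on the whole population, with no unbiasedness assumption (Theorem 6.4).

| Query | $k$-cache | With hashing |
|---|---|---|
| Flows of size at least $i$ | $\Theta(i/\varepsilon^2)$ | $O(1/\varepsilon^2)$ |
| Flows of odd size (sizes at most $L$) | $\Theta(L^2/\varepsilon^2)$ | $O(1/\varepsilon^2)$ |
| FSD in $\ell_1$ (sizes at most $L$) | $\Theta(L^3/\varepsilon^2)$ | $O(L/\varepsilon^2)$ |

All the lower bounds follow from one simulation. We construct streams on which a cache learns no more than it would from $k$ independent flow suffixes. The main difficulty is that comparisons can imitate hashing, since a cache can watch a narrow interval of keys and notice new flows that appear in it. We prevent this by placing flows in runs of identical neighbors, at a scale that the cache cannot discover.

## 2. RELATED WORK

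The recovery of flow sizes from sampled packets was studied by Duffield, Lund, and Thorup [7] and by Hohn and Veitch [11]. Unbiased estimators for sample-and-hold appear in [4, Section 6.1] and in Wang, Li, and Loguinov [17].

The closest lower bounds are the Cramér–Rao bounds of Ribeiro et al. [13] and of Tune and Veitch [16]. The latter cover sample-and-hold and compare it with flow sampling. These works fix a sampling scheme and bound the estimators that can be applied to its output. Our bounds range over the collection algorithm as well. Protocol fields that identify a flow's first packet, as used in [7, 13, 16], are outside our model.

With hashing, Datar and Muthukrishnan [6] estimate the fraction of flows of a given size from $O(1/\varepsilon^2)$ sampled flows. Chen, Indyk, and Woodruff [3] give bit-complexity bounds with optimal dependence on $\varepsilon$ for two versions of FSD estimation. Their model permits hashing, so it does not exhibit the gaps above. Our model is the comparison model used for quantile summaries [5], with randomization allowed.

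The algorithm of Section 3.3 combines the suffix counts of Alon, Matias, and Szegedy [1] with the release rule of Chakraborty, Vinodchandran, and Meel [2]. We also use the van Trees inequality [10], Neyman's allocation bound for stratified samples [12], Assouad's method [15], and a Ramsey argument in the manner of Yao [18].

## 3. FLOW CACHES

### 3.1 The model

An *input* is a packet stream together with a subpopulation $J$ of its flows. Keys come from a totally ordered set. A flow $f$ has size $|f|$, and its *mark* $z$ is $1$ if $f\in J$ and $0$ otherwise. The stream has $m$ packets.

A *$k$-cache* has $k$ key registers, unlimited side memory, and private randomness. For each packet, it learns the outcome of comparing the packet's key with each stored key. It may then store that key and erase others. After the stream ends, it learns the marks of the stored keys. An *equality cache* learns only whether keys are equal.

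The cache outputs an estimate $\hat G$ of
$$G=\sum_{f\in J}g(|f|),$$
where $g$ takes values in a Euclidean space and $g(0)=0$. The FSD corresponds to $g(w)=e_w$, the $w$th unit vector, with $e_0=0$.

Let $\mu$ be a distribution of pairs $(w,z)$ with $1\le w\le L$. Write $\nu(c)=\Pr[w\ge c]$ and $\bar w=E[w]$. We say that $\mu$ has *share* $\varphi$ if $z$ is independent of $w$ and $\Pr[z=1]=\varphi$.

An input is *$(n,\eta)$-close* to $\mu$ if its sizes are at most $2L$, it uses only marks that occur in $\mu$, and its vector of flow counts by size and mark is within $\ell_1$ distance $\eta n$ of $n\mu$.

**DEFINITION 3.1.** *A number $V$ is a* local lower bound *for $(\mu,g)$ if for every $\eta\in(0,1)$ there is a $k_0$ such that the following hold.*

1. *For every $k\ge k_0$ there are arbitrarily large $n$ for which every $k$-cache has an $(n,\eta)$-close input with $E\|\hat G-G\|^2\ge(1-\eta)Vn^2/k$.*
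2. *For caches that are unbiased on the $(n,\eta)$-close inputs, the same holds for every $k\ge1$.*

The cache may depend on $\mu$, $g$, $\eta$, and $n$.

### 3.2 Adaptive sample-and-hold

We recall the description in [4]. Packets receive independent uniform ranks in $[0,1]$, and a flow's rank is the least rank of its packets. The final rate $p$ is the $(k+1)$st smallest flow rank, or $1$ if there are at most $k$ flows. Each flow is counted from its first packet of rank below $p$. A flow with count $c\ge1$ contributes
$$\hat e(f)=\bigl(e_c-(1-p)e_{c-1}\bigr)/p,$$
and other flows contribute zero. The next bound follows from the rank conditioning method of [4].

**LEMMA 3.2.** *For $k\ge2$, the ASH estimate of the FSD is unbiased and satisfies*
$$E\|\hat G-G\|^2\le\frac{m}{k-1}\sum_{f\in J}(2|f|-1).$$

PROOF. The estimate is exact if there are at most $k$ flows. Otherwise, condition on the $k$th smallest rank $p'$ among flows other than $f$. Whenever $f$ is counted, $p=p'$. Count $c$ has probability $p'(1-p')^{|f|-c}\le p'$. Hence the conditional mean of $\hat e(f)$ telescopes to $e_{|f|}$, and its conditional second moment is at most $(2|f|-1)/p'$. Since $p'$ is at least the $k$th smallest of $m$ uniform variables, $E[1/p']\le m/(k-1)$.

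For two flows, condition on the $(k-1)$st smallest rank among the others. Both flows are counted exactly when their ranks are below this value, and it is then the final rate. A product of their estimates therefore equals the product of two independent unbiased fixed-rate estimates. Thus covariances between flows vanish. □

If each *flow* receives one uniform rank from a hash function, sampled sizes are exact. For $n$ flows, the same proof then gives the bound $|J|n/(k-1)$.

### 3.3 Sample, hold, and release

Fix a threshold $i$, and let $N$ be the number of flows in $J$ of size at least $i$.

**LEMMA 3.3.** *Given a bound $M\ge\sum_f\min\{|f|,i\}$, an equality $k$-cache estimates $N$ with mean squared error at most $(1+o(1))NM/k$. The $o(1)$ term depends only on $k$.*

PROOF. Let $\zeta=k^{-1/3}$ and $p=\min\{1,(1-\zeta)k/M\}$. Pick each packet independently with probability $p$. A picked packet opens a record with its key and count $1$, if a register is free. Later packets increment every record of their key. A record is released when its count exceeds $i$. Output $1/p$ times the number of final records with count $i$ and key in $J$. If $p=1$ this is exact, so assume $p<1$.

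First allow unlimited registers. Each of the $N$ flows has one *decisive* packet, its $i$th from last. The estimate counts the picked decisive packets, so it is unbiased with variance at most $N/p$. At any time, the number of open records is binomial with mean at most $(1-\zeta)k$. By the Chernoff bound, it is at least $k$ with probability at most $\tau=e^{-\zeta^2k/2}$.

With $k$ registers, a picked decisive packet is lost only if this event holds when it arrives. The event is independent of that packet's coin and of all later coins. The difference between the two estimates therefore has second moment at most $\tau(N/p+N^2)$. This is $o(NM/k)$, because $N\le M$. The triangle inequality in $L^2$ completes the proof. □

## 4. ROUNDS AND BURSTS

Our streams consist of $T$ *rounds*, numbered in the order $T,T-1,\dots,1$, followed by a *burst phase*. Each flow has a *row* $\ell\in\{0,\dots,T\}$ and a *column* $u=(b,z)$ from a set of $Q$ columns. Together these form its *type*.

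A flow sends one packet in each round $r\le\ell$, and $b$ consecutive packets in the burst phase. Its size is $\ell+b$ and its mark is $z$. Flows of size zero are placeholders that never appear.

A *table* $x$ is a probability distribution on types. Its *margins* are its row sums $\alpha(\ell)$ and column sums $\gamma(u)$. Define
$$Y_r(u)=\sum_{\ell\ge r}x(\ell,u),\qquad y_r=\sum_{\ell\ge r}\alpha(\ell),\qquad q_r=Y_r/y_r.$$
Thus $q_r$ is the column distribution of the flows present in round $r$. Put
$$a_r(u)=z\,\bigl(g(r+b)-g(r+b-1)\bigr).$$
By telescoping, the value of $G$ per flow is
$$\psi(x)=\sum_u\gamma(u)\,z\,g(b)+\sum_{r=1}^T\sum_uY_r(u)\,a_r(u).\tag{1}$$

We compare tables with equal margins, so that round lengths and the histogram of bursts reveal nothing. A *$k$-sampler* knows the margins but not the table. Using only its own randomness, it chooses a list of at most $k$ rounds, with repetition allowed. For each listed round $r$ it receives an independent sample from $q_r$. It then produces an output.

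**LEMMA 4.1.** *Fix $n$ and the margins. For every equality $k$-cache there is a $k$-sampler with the following property. For every table $x$ with these margins and $nx$ integral, there is a random input with type counts $nx$ on which the outputs of the cache and the sampler have total variation distance at most $2k^2T/(y_Tn)$.*

PROOF. Order the flows uniformly and independently in each round and in the burst phase. At the start of a round, tell the cache where its stored flows occur in that round. The law of this information depends only on the margins. It determines all equality tests in the round, since no flow appears twice.

Given this information and the past, the other flows that are stored at the end of round $r$ form a uniform sample without replacement from the present flows that were not stored at its start. Replace them by independent uniform draws from all $y_rn$ present flows. Each of the at most $kT$ draws can be coupled with failure probability at most $2k/(y_Tn)$.

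After this replacement, the draws are independent of the cache's observations. The flows stored after round $1$ therefore have independent columns with laws $q_r$, for rounds $r$ chosen independently of $x$. Given those columns, the column margin suffices to simulate the burst phase and the marks. □

## 5. SIMULATING COMPARISONS

We now obtain the same simulation for caches that use the order of the keys.

**LEMMA 5.1.** *Fix $k$, the types, rational margins, and $\kappa,\delta>0$. There are arbitrarily large $n$ for which every $k$-cache has a $k$-sampler with the following property. For every table $x$ with these margins and all entries at least $\kappa$, there is a random input of $n$ flows such that*

1. *its empirical distribution of types is always within $\ell_1$ distance $\delta$ of $x$;*
2. *the outputs of the cache on this input and of the sampler on $x$ have total variation distance at most $\delta$.*

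The proof occupies Sections 5.1–5.3. We prove it with $5\delta$ in place of $\delta$, and assume that $\delta<1$ and $\kappa$ is rational.

### 5.1 A query game

A *layout* lists the $n$ flows in key order. Every round, and the burst phase, presents its flows in this order. The *$r$-index* of a flow present in round $r$ is its place in that round.

A *query* $(r,v)$ names the flow with $r$-index $v$. Its *answer* is the list of that flow's $s$-indices for $1\le s\le r$. A player makes at most $K=kT$ adaptive queries, with nonincreasing $r$. It then designates at most $k$ of the queried flows. Finally, it receives their positions in the layout and the layout's entire sequence of columns.

A player can simulate a $k$-cache. At the end of each round, it queries the stored flows that were admitted in that round. It then knows the index of every stored flow in every later round, and hence the outcome of every comparison. After round $1$, it designates the stored flows. The final information determines the burst phase and the marks.

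Fix this player, and extend it arbitrarily so that it makes legal moves even after inconsistent answers.

### 5.2 The layout

Let $S=\lceil3K\cdot K!/\delta\rceil$, and take a rational $\xi$ with $0<\xi\le\delta/(4S)$. Take an integer $\Lambda$ such that $\xi\Lambda$ is an integer and
$$\frac{K(T+1)}{\xi\kappa\Lambda}\le\delta,\qquad\frac{2K(T+2)Q}{\kappa\Lambda}\le\delta.\tag{2}$$
Define lengths $\lambda_d=\Lambda\lambda_{d+1}$ for $1\le d\le S+1$, and put $n=\lambda_1$. The integer $\lambda_{S+2}$ is as large as we wish, and is divisible enough to make all the counts below integral.

**Blocks.** A *level-$d$ block* has $\lambda_d$ consecutive flows, exactly $\alpha(\ell)\lambda_d$ of them in row $\ell$. The whole layout is a level-1 block. To *expand* a level-$d$ block is to write it as a left pad, then $(1-2\xi)\Lambda$ blocks of level $d+1$, then a right pad. Each pad has $\xi\lambda_d$ flows, sorted by row. All pad flows have one fixed column.

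For $1\le r\le T$, the left pad has $U_r$ flows with $\ell\ge r$. These *jitters* are independent over all $r$ and all blocks, and $U_r$ is uniform on the integers in
$$[\,\xi y_r\lambda_d,\ \xi(y_r+\kappa)\lambda_d\,).$$
Since $\alpha(\ell)\ge\kappa$, the left pad has between $0$ and $2\xi\alpha(\ell)\lambda_d$ flows of row $\ell$. The right pad brings this number up to $2\xi\alpha(\ell)\lambda_d$. A block's jitters therefore do not affect indices outside it.

**The real layout of depth $h$**, for $1\le h\le S$, expands levels $1,\dots,h$. Its blocks of level $h+1$ are called *cells*, and have length $\lambda=\lambda_{h+1}$.

Round $\lambda x$ to an integer table $X$ with the same margins. To do so, round down outside the last row and column, and fill in the rest from the margins. Each entry changes by at most $(T+1)Q$, so $X\ge0$ for large $\lambda$.

Every cell has type counts $X$. It consists of one segment of length $\lambda\gamma(u)$ for each column $u$, in a fixed order. Each segment is sorted by row and then rotated cyclically by an independent uniform amount. A cell thus consists of at most $(T+2)Q$ *runs* of flows of equal type.

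The sequence of columns depends neither on $x$ nor on the randomness. Pads contain a fraction at most $2\xi S\le\delta/2$ of the flows, which gives part 1 of the lemma.

**The reference layout** expands levels $1,\dots,S$ and sorts the remaining blocks by row. It depends on neither $x$ nor $h$. We use it only to choose $h$.

### 5.3 Hiding the depth

Fix $h$. The jitters of levels below $h$ determine whether a query falls in a pad of level below $h$, and otherwise which level-$h$ block contains it. In the first case we call the query *shallow*. Its answer and position are then determined by those jitters.

The first query in a level-$h$ block is a *leader*, and later queries in that block are its *followers*. Given an earlier answer $(A_s)$, a query $(r,v)$ has *offset* $\Delta=v-A_r$. To answer it by *copying* is to return $(A_s+\Delta)_{s\le r}$.

In the *copy game*, shallow queries and leaders are answered truthfully, and followers are answered by copying from their leaders. The game stops and is *bad* if a leader falls in a level-$h$ pad, or if a follower has $|\Delta|>\lambda_{h+2}$.

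**LEMMA 5.2.** *For some $h\le S$, the copy game on the reference layout is bad with probability at most $\delta$.*

PROOF. Fix the player's coins and the reference layout. A *pattern* specifies, for each $j\le K$, whether the $j$th query is answered truthfully or copied from a specified earlier query. There are $K!$ patterns. Each determines a sequence of queries without reference to $h$.

Call $h$ *spoiled* if, under some pattern, a query falls in a level-$h$ pad or is copied with $\lambda_{h+2}<|\Delta|\le\lambda_h$. Each query spoils at most three values. At most $3K\cdot K!\le\delta S$ values are therefore spoiled.

The copy game for $h$ follows one of the patterns. Its offsets satisfy $|\Delta|\le\lambda_h$, since a follower lies in the block of its truthfully answered leader. So if this game is bad, $h$ is spoiled. Averaging over the coins, the layout, and $h$ proves the claim. □

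Fix this $h$, which does not depend on $x$.

Consider a leader asked in round $r$, and let $v'$ be its $r$-index within its level-$h$ block. Using the jitters of that block, write
$$v'-U_r=j\,y_r\lambda+o,\qquad 1\le o\le y_r\lambda.$$
The leader falls in a level-$h$ pad exactly when $j\notin[0,(1-2\xi)\Lambda)$. Otherwise it is the $o$th flow with $\ell\ge r$ in sub-block $j$. For $1\le s<r$, its $s$-index within the block is then
$$U_s+j\,y_s\lambda+o_s.\tag{3}$$
Here $0\le o_s\le\lambda$, and $o_s$ is determined by $U_r$ and the contents of the sub-blocks.

The *ideal game* modifies the copy game in two ways. It omits $o_s$ from (3). It also redraws $o$ uniformly and independently, and takes the leader to be the flow indicated by the new $o$. The queries, answers, and values $j$ of this game depend only on the player's coins and the jitters of levels at most $h$. Their law is the same for the reference layout and for every $x$.

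**LEMMA 5.3.** *On either layout, the copy game and the ideal game can be coupled to agree, including all values $j$ and $o$, with probability at least $1-\delta$.*

PROOF. Condition on the jitters of levels below $h$ and on the contents of all level-$(h+1)$ blocks. When a leader is asked, the jitters of its block are independent of the past. Each is uniform on $\xi\kappa\Lambda\lambda$ consecutive integers.

Given $U_r$, omitting $o_s$ shifts the independent variable $U_s$ by at most $\lambda$. This costs at most $1/(\xi\kappa\Lambda)$ in total variation for each $s<r$. Afterwards, the answer depends on $U_r$ only through $j$.

Given $j$, the variable $o$ is already uniform, except possibly at the two extreme values of $j$. These have total probability at most $2/(\xi\kappa\Lambda)$. Sum over at most $K$ leaders and apply (2). □

PROOF OF LEMMA 5.1. By Lemmas 5.2 and 5.3, the ideal game is bad with probability at most $2\delta$. Now use the real layout.

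Call a leader *central* if its run contains at least $\lambda_{h+2}$ flows on each side of it. In the ideal game, a leader is uniform among $y_r\lambda\ge\kappa\lambda$ flows of its cell. At most $2(T+2)Q\lambda_{h+2}$ of these are not central. By (2), the probability that some leader is not central is at most $\delta$.

Suppose the copy game is not bad and all its leaders are central. The flows in a leader's run are present in its round and all later rounds. A follower with offset $\Delta$ is therefore exactly $\Delta$ positions from its leader, and its copied answer is true. Applying Lemma 5.3 again, the true game agrees with the ideal game, with followers at these positions, except with probability $4\delta$.

It remains to generate the final information in the ideal game. The sequence of columns is known, and so are the positions of shallow queries. The other designated flows are located by at most $k$ leaders, which lie in distinct cells. The choice of these leaders is independent of the values $o$ and of the rotations.

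A leader asked in round $r$ thus has column $u$ with probability $\sum_{\ell\ge r}X(\ell,u)/(y_r\lambda)$. For large $\lambda$, this law is within $\delta/k$ of $q_r$. Given its column, the rotation makes its position uniform in that column's segment. These choices are independent for different leaders.

The sampler runs the ideal game, and outputs anything if it is bad. Otherwise it requests one sample from the appropriate $q_r$ for each of these leaders, places the leader uniformly in the sampled column's segment, and finishes the simulation. The total error is at most $5\delta$. □

### 5.4 Algorithms that read the keys

Suppose keys are natural numbers. A *finite-state algorithm* has $k$ key registers and finitely many other states, whose number may depend on $n$. The law of each move is an arbitrary function of the state, the stored keys, and the arriving key. Its output is a function of the final state and the marks of the stored keys. Such an algorithm may use any fixed hash function, but it has no room for a seed that grows with the key length.

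**COROLLARY 5.4.** *Lemma 5.1 also holds for finite-state algorithms.*

PROOF. Color each set of $k+1$ keys by the algorithm's transition probabilities, rounded to multiples of $\delta'$, for every state and every way of placing those keys in the registers and the input. There are finitely many colors, so Ramsey's theorem gives an infinite homogeneous set of keys.

On this set, the rounded probabilities depend only on the state and the order pattern of the keys involved, since these keys can be taken to be the smallest members of a $(k+1)$-set. A $k$-cache can therefore reproduce every transition probability to within $\delta'$. For fixed $n$, our streams have bounded length. For small $\delta'$, the two outputs are then arbitrarily close in total variation. □

Consequently, the lower bounds of the next section hold for these algorithms too.

## 6. LOWER BOUNDS

### 6.1 A bound for every statistic

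A *split* of $\mu$ is a distribution of triples $(\ell,b,z)$, with integers $\ell,b\ge0$, such that $(\ell+b,z)$ has law $\mu$. It is a table with $T=L$. Let $\sigma_r^2$ be the variance of $a_r$ under $q_r$, summed over coordinates, and put
$$\Phi=\sum_{r\ge1}y_r\sigma_r,\qquad\text{where}\quad
(y_r\sigma_r)^2=y_r\sum_uY_r(u)\|a_r(u)\|^2-\Bigl\|\sum_uY_r(u)a_r(u)\Bigr\|^2.\tag{4}$$

**THEOREM 6.1.** *For every finitely supported $\mu$, every $g$, and every split of $\mu$, the number $\Phi^2$ is a local lower bound for $(\mu,g)$.*

PROOF. Assume $\Phi>0$ and fix $\eta$. Use the columns $(b,z)$ with $0\le b\le L$ and $z$ a mark that occurs in $\mu$. By (4), $\Phi$ is continuous in the table. Choose a rational table $x$ with positive entries, within $\ell_1$ distance $\eta/4$ of the split, such that $\Phi(x)^2\ge(1-\eta/3)\Phi^2$. From now on, $y_r,q_r,\sigma_r$ refer to $x$.

*A family of tables.* For each round $r$, let $(f_{r,j})_j$ be an orthonormal basis of the mean-zero functions in $L^2(q_r)$. Set
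$$q_r^\theta=q_r\Bigl(1+\sum_j\theta_{r,j}f_{r,j}\Bigr),\qquad Y_r^\theta=y_rq_r^\theta,\qquad x^\theta(\ell,\cdot)=Y_\ell^\theta-Y_{\ell+1}^\theta,$$
with $Y_0^\theta=\gamma$ and $Y_{T+1}^\theta=0$. All these tables have the margins of $x$.

Choose $\rho,\kappa>0$ so that, whenever all $|\theta_{r,j}|\le\rho$,
$$x^\theta\ge\kappa,\qquad\|x^\theta-x\|_1\le\eta/4,\qquad q_r^\theta\ge(1-\eta/3)q_r.$$
Put $c_{r,j}=y_rE_{q_r}[f_{r,j}a_r]$. By (1) and Parseval's identity,
$$\psi(x^\theta)=\psi(x)+\sum_{r,j}\theta_{r,j}c_{r,j},\qquad\sum_j\|c_{r,j}\|^2=y_r^2\sigma_r^2.$$

*Samplers.* We apply the van Trees argument [10]. Draw the $\theta_{r,j}$ independently with density $\rho^{-1}\cos^2(\pi\theta/2\rho)$ on $[-\rho,\rho]$. This density has Fisher information $\pi^2/\rho^2$.

Consider a sampler with bounded output $\hat\psi$ that requests $k_r$ samples from round $r$ in expectation. Put
$$I_r=\frac{k_r}{1-\eta/3}+\frac{\pi^2}{\rho^2}.$$
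Let $Z_v$ be the derivative, in direction $v$, of the logarithm of the joint density of $\theta$ and the samples. It is a sum of orthogonal terms, one from the prior and one from each sample. A sample from round $r$ contributes second moment
$$\sum_u\frac{q_r(u)^2}{q_r^\theta(u)}\Bigl(\sum_jv_{r,j}f_{r,j}(u)\Bigr)^2\le\frac{\sum_jv_{r,j}^2}{1-\eta/3}.$$
Hence $E[Z_v^2]\le\sum_{r,j}I_rv_{r,j}^2$. For each coordinate $i$, integration by parts gives
$$E\bigl[(\hat\psi_i-\psi_i(x^\theta))Z_v\bigr]=\sum_{r,j}v_{r,j}(c_{r,j})_i.$$
Take $v_{r,j}=(c_{r,j})_i/I_r$, apply Cauchy–Schwarz, and sum over $i$. A second application of Cauchy–Schwarz yields
$$E\|\hat\psi-\psi(x^\theta)\|^2\ \ge\ \sum_r\frac{y_r^2\sigma_r^2}{I_r}\ \ge\ \frac{\Phi(x)^2}{k/(1-\eta/3)+T\pi^2/\rho^2}.\tag{5}$$
Since $(1-\eta/3)^2>1-\eta$, there is a $k_0$ such that the right side strictly exceeds $(1-\eta)\Phi^2/k$ for all $k\ge k_0$.

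*Caches.* Fix $k\ge k_0$. Project $\hat G/n$ onto the ball of radius $\max_{w\le2L}\|g(w)\|$. This ball contains $G/n$, so the error does not increase, and the loss is now bounded.

Apply Lemma 5.1. Averaged over $\theta$ and the random input, $E\|\hat G-G\|^2/n^2$ is at least the right side of (5) minus $O(\delta)$, uniformly over caches. For small $\delta$, this is at least $(1-\eta)\Phi^2/k$, and every input used is $(n,\eta)$-close to $\mu$. Some input attains the average.

Finally, take any $k$ and an integer $t\ge k_0/k$. Averaging $t$ independent copies of an unbiased $k$-cache gives a $tk$-cache, and divides the mean squared error by $t$ on every close input. The bound for $tk$ thus implies the bound for $k$. □

### 6.2 The flow size distribution

**THEOREM 6.2.** *Let $\mu$ be finitely supported, with mean size $\bar w$ and share $\varphi\in(0,1]$. Both*
$$V_1=0.97\,\varphi(1-\varphi)\,\bar w(2\bar w-1)\qquad\text{and}\qquad V_2=2\varphi\,\bigl(\bar w-\sqrt{2\bar w}-1\bigr)_+^2$$
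*are local lower bounds for the FSD.*

PROOF. For $V_1$, use the split $b=0$. Then $y_r=\nu(r)$ and $a_r=z(e_r-e_{r-1})$. So $\sigma_1^2=\varphi(1-\varphi)$, and $\sigma_r^2=2\varphi(1-\varphi)$ for $r\ge2$. With $t=\bar w-1$,
$$\Phi^2=\varphi(1-\varphi)\,(1+2\sqrt2\,t+2t^2).$$
Now $\bar w(2\bar w-1)=1+3t+2t^2\ge(3+2\sqrt2)t$, so
$$\frac{1+2\sqrt2\,t+2t^2}{1+3t+2t^2}\ \ge\ 1-\frac{3-2\sqrt2}{3+2\sqrt2}\ >\ 0.97.$$

For $V_2$, let $B=\lceil\sqrt{2\bar w}\rceil$. Draw $b'$ uniformly and independently from $\{0,\dots,B-1\}$, and put $b=\min\{b',w\}$ and $\ell=w-b$. Multiplying a random vector by an independent mark leaves at least a fraction $\varphi$ of its variance. It therefore suffices to treat $\varphi=1$.

For $r\ge2$ we have $\|a_r\|^2=2$ and $Y_r(b)=\nu(r+b)/B$ for $0\le b<B$. The coordinates of $\sum_bY_r(b)a_r(b)$ are the successive differences of a sequence that rises from $0$ to $Y_r(0)$ and then falls monotonically to $0$. Its squared norm is at most $2Y_r(0)^2$. By (4),
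$$y_r\sigma_r\ge\sqrt{2y_r^2-2Y_r(0)^2}\ge\sqrt2\,\bigl(y_r-Y_r(0)\bigr).$$
Also, $\sum_{r\ge2}y_r\ge E[\ell]-1\ge\bar w-(B+1)/2$ and $\sum_{r\ge2}Y_r(0)\le\bar w/B$. Hence $\Phi\ge\sqrt2\,(\bar w-\sqrt{2\bar w}-1)$. □

By Lemma 3.2, ASH has error at most $(\varphi\bar w(2\bar w-1)+O(\eta L^2))\,n^2/(k-1)$ on every $(n,\eta)$-close input. It attains this without knowing $\mu$ or $n$.

### 6.3 A single threshold

**THEOREM 6.3.** *Let $\mu$ be finitely supported with share $\varphi$, let $g(w)=\mathbf 1[w\ge i]$, and put $\bar M=E[\min\{w,i\}]$. Then $\frac49\varphi(1-\varphi)\,\nu(i)\,\bar M$ is a local lower bound.*

PROOF. Draw an independent $R\in\{1,\dots,i\}$ with $\Pr[R=r]=t_r=\nu(r)/\bar M$. Put $b=i-R$ if $w\ge i$, and $b=0$ otherwise. In the first case $\ell\ge R$. For $r\le i$, we therefore have
$$y_r\ge\nu(r)-\nu(i)+\nu(i)\Pr[R\ge r]\ge\bar M\,t_r\Pr[R\ge r]$$
and $\Pr[\ell\ge r,\ b=i-r]\ge\nu(i)\,t_r$. Since $a_r=z\,\mathbf 1[b=i-r]$,
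$$(y_r\sigma_r)^2\ge\varphi(1-\varphi)\,y_r\Pr[\ell\ge r,\ b=i-r]\ge\varphi(1-\varphi)\,\nu(i)\bar M\,t_r^2\Pr[R\ge r].$$
Finally, $\sum_rt_r\sqrt{\Pr[R\ge r]}\ge\int_0^1\sqrt s\,ds=2/3$. Apply Theorem 6.1. □

As $k\to\infty$ and $\eta\to0$, Lemma 3.3 gives error at most $(1+o(1))\varphi\,\nu(i)\bar M\,n^2/k$. For $\varphi\le1/2$, this is asymptotically within a factor $9/2$ of the lower bound.

### 6.4 Cache size for a given accuracy

Here $J$ is the whole population. The *cost* of a task is the least $k$ such that, for every $n$, some $k$-cache succeeds with probability at least $2/3$ on every admissible stream with at most $n$ flows.

**THEOREM 6.4.** *Let $0<\varepsilon\le1/7200$, $i\ge2$, and $L\ge6$.*

(a) *Estimating the number of flows of size at least $i$ to within $\varepsilon n$ costs $\Theta(i/\varepsilon^2)$.*

(b) *For sizes at most $L$, estimating the number of flows of odd size to within $\varepsilon n$ costs $\Theta(L^2/\varepsilon^2)$.*

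(c) *For sizes at most $L$, estimating the FSD to within $\ell_1$ distance $\varepsilon n$ costs $\Theta(L^3/\varepsilon^2)$.*

*For equality caches, the lower bounds already hold at some $n$ polynomial in $i/\varepsilon$ or $L/\varepsilon$, respectively.*

PROOF. *Upper bounds.* For (a), use Lemma 3.3 with $M=in$. For (b), sum the odd coordinates of the ASH estimate. A flow contributes at most $1/p$ in absolute value, so the proof of Lemma 3.2 bounds the variance by $m^2/(k-1)$. For (c), Lemma 3.2 and Cauchy–Schwarz bound the expected $\ell_1$ error by $m\sqrt{2L/(k-1)}$. In the last two cases $m\le Ln$. Markov's inequality completes each case.

*The tables.* Let $T=i$ in (a), and $T=\lfloor L/3\rfloor$ in (b) and (c). The columns are $b=0,\dots,2T$, so sizes are at most $3T$. Let $x$ be the average of three distributions:

- the uniform distribution on all types;
- the uniform distribution on rows $0$ and $T$;
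- the uniform distribution on the *band* of types with $1\le\ell<T$ and $\ell+b\in\{T-1,T,T+1\}$.

Every entry is at least $1/(18T^2)$. Entries in rows $0$ and $T$, and in the band, are at least $1/(18T)$. Also $y_r\ge1/6$.

Let $D$ be a vector supported on $\{T,\dots,2T\}$ with sum zero. Define $x^D$ by adding $D(r+b)/T$ to $Y_r(b)$ for $1\le r\le T$. This preserves the margins. The entry $(\ell,b)$ changes by
$$-\frac{D(1+b)}T\quad(\ell=0),\qquad\frac{D(\ell+b)-D(\ell+b+1)}T\quad(0<\ell<T),\qquad\frac{D(T+b)}T\quad(\ell=T).$$
By (1),
$$\psi(x^D)-\psi(x)=\sum_cD(c)\bigl(g(c)-g(c-1)\bigr).\tag{6}$$

Put $\varepsilon'=1/\lfloor1/(100\varepsilon)\rfloor$, so that $100\varepsilon\le\varepsilon'\le\min\{200\varepsilon,1/72\}$. In (a), use $D=\pm\varepsilon'(e_T-e_{T+1})$. In (b) and (c), let $t=\lceil T/2\rceil$ and use
$$D_\theta=\frac{\varepsilon'}T\sum_{j=0}^{t-1}\theta_j\,(e_{T+2j}-e_{T+2j+1}),\qquad\theta\in\{-1,1\}^t.$$
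In all cases $x^D\ge x/2$, so $Y_r^D(b)\ge1/(36T)$.

For two of these vectors $D,D'$, the $\chi^2$ divergence between $q_r^D$ and $q_r^{D'}$ is at most $216\|D-D'\|^2/T$. This also bounds their relative entropy. By Pinsker's inequality, the outputs of any $k$-sampler on the two tables have total variation distance at most
$$\sqrt{108k/T}\ \|D-D'\|.\tag{7}$$

*Lower bounds.* Apply Lemma 5.1, with $\delta=\varepsilon$, to a successful cache. The resulting sampler estimates $\psi(x^D)$ to within $2\varepsilon$ with probability at least $0.66$.

In (a), the two values of $\psi$ differ by $2\varepsilon'>4\varepsilon$, by (6). So (7) is at least $1/4$. Since $\|D-D'\|^2=8\varepsilon'^2$, we get $k=\Omega(T/\varepsilon^2)$.

In (b), take $\theta=\pm(1,\dots,1)$. The increments of $g$ alternate in sign, so the values of $\psi$ differ by $4\varepsilon't/T\ge2\varepsilon'$. Now $\|D-D'\|^2\le8\varepsilon'^2/T$, and $k=\Omega(T^2/\varepsilon^2)$.

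In (c), coordinate $T+2j$ of (6) equals $2\theta_j\varepsilon'/T$. An estimate with $\ell_1$ error at most $2\varepsilon$ therefore recovers all but at most $t/50$ of the signs. For uniform $\theta$, the expected fraction of wrong signs is at most $0.36$. If (7) were below $1/4$ for all pairs differing in one sign, each sign would be wrong with probability at least $3/8$, a contradiction. Such pairs have $\|D-D'\|^2=8\varepsilon'^2/T^2$, so $k=\Omega(T^3/\varepsilon^2)$.

These tables have a common denominator polynomial in $T/\varepsilon$. For equality caches with $k$ below the claimed bounds, Lemma 4.1 can therefore replace Lemma 5.1, with polynomial $n$. □

## 7. CONCLUSION AND FURTHER WORK

For worst-case orders and many flows, the ASH estimator of [4] has nearly the least possible total FSD error among comparison-based caches, when the subpopulation's share is small or the mean flow size is large. In these regimes, step counts, arrival times, and adaptive eviction gain little. Larger gains require something outside the model, such as a random hash of the key, protocol fields, or an assumption on the packet order.

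**The number of flows.** Lemma 5.1 uses $n$ doubly exponential in $kT\log(kT)$. We do not know whether comparisons are more powerful than equality tests when $n$ is polynomial in $k$.

**Other aggregates.** Theorem 6.1 gives a bound for every statistic and every split. We matched it for the FSD and for thresholds, in the regimes stated above. It remains open whether the best split determines the optimal error for all statistics, even up to logarithmic factors.

## 8. REFERENCES

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. System Sci.*, 58(1):137–147, 1999.

[2] S. Chakraborty, N. V. Vinodchandran, and K. S. Meel. Distinct elements in streams: An algorithm for the (text) book. In *ESA*, 2022. arXiv:2301.10191.

[3] J. Y. Chen, P. Indyk, and D. P. Woodruff. Space-optimal profile estimation in data streams with applications to symmetric functions. In *ITCS*, 2024. arXiv:2311.17868.

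[4] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Sketching unaggregated data streams for subpopulation-size queries. In *PODS*, 2007.

[5] G. Cormode and P. Veselý. A tight lower bound for comparison-based quantile summaries. In *PODS*, 2020.

[6] M. Datar and S. Muthukrishnan. Estimating rarity and similarity over data stream windows. In *ESA*, 2002.

[7] N. Duffield, C. Lund, and M. Thorup. Estimating flow distributions from sampled flow statistics. In *SIGCOMM*, 2003.

[8] C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *SIGCOMM*, 2002.

[9] P. B. Gibbons and Y. Matias. New sampling-based summary statistics for improving approximate query answers. In *SIGMOD*, 1998.

[10] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[11] N. Hohn and D. Veitch. Inverting sampled traffic. In *IMC*, 2003.

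[12] J. Neyman. On the two different aspects of the representative method. *J. Royal Statistical Society*, 97:558–625, 1934.

[13] B. Ribeiro, D. Towsley, T. Ye, and J. Bolot. Fisher information of sampled packets: An application to flow size estimation. In *IMC*, 2006.

[14] D. Ting. Data sketches for disaggregated subset sum and frequent item estimation. In *SIGMOD*, 2018.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] P. Tune and D. Veitch. Fisher information in flow size distribution estimation. *IEEE Trans. Information Theory*, 57(10):7011–7035, 2011.

[17] X. Wang, X. Li, and D. Loguinov. Modeling residual-geometric flow sampling. *IEEE/ACM Trans. Networking*, 21(4), 2013.

[18] A. C. Yao. Should tables be sorted? *J. ACM*, 28(3):615–628, 1981.
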